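# Topological Limits to Root-n Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito (2026) derives local root-$n$ efficiency bounds for non-convex identified sets, including finite sets and spheres. This paper shows that the topology of such sets prevents the root-$n$ rate from holding uniformly. Suppose that the parameter space is compact and convex and that the square-root likelihood has a Lipschitz derivative. If one identified set has a neighborhood in which it cannot be contracted to a point, then the minimax Hausdorff risk is at least of order $n^{-1/4}$. The bound holds at every sample size, with a dimension-free constant. The same rate bound holds in smooth moment equality and inequality models under a support condition. For every such set, it is attained in some model with one moment inequality. The loss also appears on average. For smooth, proper, exactly identifying moment equalities with additive Gaussian noise and multiple regular solutions, the integrated mean squared Hausdorff error is at least of order $(\log n)/n$. With $k$ more parameters than equations, I bound all integrated moments from below. Hopf maps attain these bounds when $k\in\{0,1,3,7\}$ and there are at least $2k+2$ parameters.

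**Keywords:** partial identification, set estimation, minimax risk, fibrations.

**JEL Classification Codes:** C13, C14, C18.

## 1. Introduction

Can a non-convex identified set be estimated at the root-$n$ rate uniformly over the distributions that a model allows? Ito (2026) extends local asymptotic minimax theory from convex sets to finite sets, closed curves, spheres and disconnected regions. That theory works at a regular distribution, around which the identified set moves at a finite speed. One might hope that in a well-behaved model every distribution is regular, so that the local theory describes the whole problem.

I show that for these shapes this cannot happen in a smooth model on a convex parameter space. A gap or a hole in one identified set forces a breakdown somewhere in the model. No symmetry or degeneracy of the information matrix is assumed.

**Worst-case risk.** Let $\rho(A)$ measure how much a set $A$ must be enlarged before it can be contracted to a point. Consider a model on a compact convex parameter space whose square-root likelihood has an $L$-Lipschitz derivative. For every distribution $P_0$ in the model, every $n$ and every estimator $T_n$,

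$$
\sup_P \mathbb E_P\, d_H\big(T_n,\Theta_I(P)\big)\ \ge\ \frac1{28}\min\Big\{\rho\big(\Theta_I(P_0)\big),\ (L^2n)^{-1/4}\Big\}.
$$

The lower bound $n^{-1/4}$ extends to smooth moment restrictions under a support condition. It is the best bound that shape alone can give. Every compact set with $\rho>0$ is an identified set in a smooth moment inequality model whose minimax rate is exactly $n^{-1/4}$.

**Average risk.** The worst case might seem harmless if it occurs only near a small exceptional set. For smooth proper moment equalities with additive Gaussian noise, topology also limits how small this set can be. Suppose that there are $k$ more parameters than equations and that some regular identified set is not a singleton. Then the $(2k+2)$-th moment of the error, integrated over a large ball of parameters, exceeds the parametric order by at least a factor $\log n$. This is sharp for $k\in\{0,1,3,7\}$. For every other $k$, the factor appears already at the moment of order $2k+1$.

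**Method.** If an estimator is accurate, then similar distributions have nearby identified sets. Paths of distributions can then be lifted, approximately, to paths of parameters. This makes the parameter space resemble a fiber bundle whose fibers are the identified sets. A convex set admits no such decomposition into topologically non-trivial compact fibers. The main step is to prove this when the control is available at one scale only, since the sets may be singular or discontinuous below it.

### 1.1. Literature

Chernozhukov et al. (2007) obtain Hausdorff rates under a minorant condition on the criterion function, and Molchanov (1998) gives a limit theorem for solution sets of inequalities. Kaido and Santos (2014) treat efficiency for convex sets, and Ito (2026) removes convexity. Kaido et al. (2022) relate assumptions of this type to constraint qualifications. Ito's footnote 13 gives a model in which estimation fails. The results here give a condition on a single identified set that forces failure in every model of a large class.

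The rate $n^{-1/4}$ is familiar from singular problems (Sargan, 1983; Chen, 1995; Rotnitzky et al., 2000). Recently, Yang and Wu (2026) derive minimax rates near non-identification from the orders of contact of a model. These analyses begin with a given degeneracy, whereas I deduce the degeneracy from the shape of the target. I am not aware of an earlier minimax or average risk bound of this kind. The reduction to a modulus of continuity is standard (Donoho and Liu, 1991). Topological conditions for global point identification appear in Komunjer (2012).

The topological starting point is the theorem of Borel and Serre (1950) that Euclidean space cannot be fibered by compact fibers other than points. Lemma A.2 is their argument. Cacciatori and Pigola (2016) use related obstructions for maps between compact manifolds. My single-scale result, Proposition B.1, draws on ideas from approximate fibrations (Coram and Duvall, 1977) and convexity defects (Attali et al., 2013). The role of Hopf maps among maps with small critical sets is classical (Milnor, 1968, §11; Church and Lamotke, 1975), and Lemma B.3 is a variation on that theme.

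### 1.2. Organization

Section 2 gives an example and Section 3 the framework. Section 4 treats worst-case risk and Section 5 average risk. Section 6 lists open questions. The appendices contain the proofs.

## 2. Motivating example

Each of $n$ independent units provides two observations from the moving average

$$
Y_t=\theta_1\varepsilon_t+\theta_2\varepsilon_{t-1},\qquad t=1,2,
$$

with independent standard normal shocks and $\theta\in[1,2]^2$. The data identify $\theta_1^2+\theta_2^2$ and $\theta_1\theta_2$. The identified set is therefore $\{(\theta_1,\theta_2),(\theta_2,\theta_1)\}$.

Away from the diagonal, both points can be estimated at the root-$n$ rate. Now compare $(a,a)$ with $(a+t,a-t)$. The distributions differ by order $t^2$, while the identified sets differ by order $t$. The worst-case error is thus at least of order $n^{-1/4}$.

Here a symmetry locates the difficulty. In a general model there is no symmetry and no evident reason for solutions to collide. The question is whether some other smooth model, perhaps with more parameters or more restrictions, could avoid the loss.

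## 3. Modeling framework

### 3.1. Problem settings

The data are $n$ independent draws from $P$ on a Borel subset $\mathcal X$ of a Euclidean space. An estimator $T_n$ is any measurable map into the non-empty compact subsets of $\mathbb R^d$. Define

$$
R_{n,q}(T_n,P):=\mathbb E_{P^n}\, d_H\big(T_n,\Theta_I(P)\big)^q,\qquad
\mathcal R_n(\mathcal P):=\inf_{T_n}\sup_{P\in\mathcal P}R_{n,1}(T_n,P).
$$

In a *likelihood model*, $P_\theta$ has density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. Here $\mathcal P=\{P_\theta:\theta\in\Theta\}$ and $\Theta_I(P)=\{\theta\in\Theta:P_\theta=P\}$.

**Assumption 3.1** (Likelihood model)**.** The set $\Theta\subset\mathbb R^d$ is compact and convex. The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is differentiable on $\Theta$ with an $L$-Lipschitz derivative, where $L>0$.

In a *moment model*, $m:\Theta\times\mathcal X\to\mathbb R^{d_m}$ has equality components $\mathcal J_1$ and inequality components $\mathcal J_2$, and

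$$
\Theta_I(P)=\{\theta\in\Theta:Pm(\theta,\cdot)\in D\},\qquad D:=\{0\}^{\mathcal J_1}\times(-\infty,0]^{\mathcal J_2}.
$$

Fix $P_0$ with $\Theta_I(P_0)\neq\emptyset$. Let $\mathcal P$ consist of all $P$ with $\Theta_I(P)\ne\emptyset$ whose density with respect to $P_0$ is bounded and bounded away from zero. A lower bound for $\mathcal P$ holds for any larger class.

**Assumption 3.2** (Moment model)**.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and:

(i) for every bounded measurable $f$, the map $\theta\mapsto P_0[f\,m(\theta,\cdot)]$ is well defined and has a Lipschitz derivative on $\Theta$;

(ii) $P_0\{u^tm(\theta,X)<0\}>0$ for every $\theta\in\Theta$ and every $u\neq0$ with $u_j\ge0$ for $j\in\mathcal J_2$.

Part (ii) says that the support of the data leaves room to satisfy the restrictions at every $\theta$. It holds if each $m(\theta,X)$ has full support. With inequalities only, it holds if, at each $\theta$, all components of $m(\theta,X)$ are simultaneously negative with positive probability.

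### 3.2. The contraction radius

Write $A^r:=\{x:\operatorname{dist}(x,A)\le r\}$.

**Definition 3.3.** The *contraction radius* of a non-empty compact set $A\subset\mathbb R^d$ is

$$
\rho(A):=\inf\{r>0:\text{the inclusion }A\to A^r\text{ is homotopic to a constant map}\}.
$$

Two points at distance $2a$ have $\rho=a$, and so does a sphere of radius $a$. Every disconnected compact set has $\rho>0$.

If $A$ is a retract of one of its neighborhoods, then $\rho(A)=0$ exactly when $A$ is contractible. This covers sets of positive reach and compact manifolds with corners, and hence the classes in Ito (2026).

### 3.3. Example revisited

The moving average model satisfies Assumption 3.1. Its identified sets have $\rho=|\theta_1-\theta_2|/\sqrt2$.

## 4. Minimax lower bounds

### 4.1. Likelihood models

**Theorem 4.1** (Finite-sample bound)**.** *Suppose that Assumption 3.1 holds. For every $P_0\in\mathcal P$ and every $n\ge1$,*

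$$
\mathcal R_n(\mathcal P)\ge\frac1{28}\min\Big\{\rho\big(\Theta_I(P_0)\big),\ (L^2n)^{-1/4}\Big\}.
$$

*Proof.* See Appendix B.2. □

The distribution $P_0$ may be perfectly regular. The theorem then locates no particular bad distribution, but shows that one exists.

On a compact parameter space, slow rates can also arise because identified sets meet the boundary. The next result shows that the obstruction remains when there is no boundary to meet.

**Theorem 4.2** (An interior singular point)**.** *Consider a likelihood model on an open convex set $\Theta\subset\mathbb R^d$, with $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ of class $C^2$. Suppose that all identified sets are compact and that one of them is not a singleton. Then there is $\theta^*\in\Theta$ such that every neighborhood $V\subset\Theta$ of $\theta^*$ satisfies*

$$
\liminf_{n\to\infty}n^{1/4}\,\mathcal R_n(\{P_\theta:\theta\in V\})>0 .
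$$

*Proof.* See Appendix B.3. □

Within this class, only point identified models can admit locally uniform root-$n$ estimation everywhere.

### 4.2. General moment conditions

**Theorem 4.3** (Bound for moment models)**.** *Suppose that Assumption 3.2 holds and that $\rho(\Theta_I(P_0))>0$. Then*

$$
\liminf_{n\to\infty}n^{1/4}\,\mathcal R_n(\mathcal P)>0 .
$$

*Proof.* See Appendix B.2. □

The numbers of equalities and inequalities are unrestricted, so over-identification is allowed. The proof uses only mixtures of finitely many bounded reweightings of $P_0$.

**Corollary 4.4.** *Suppose that Assumption 3.1 or 3.2 holds and that $\liminf_n n^{1/4}\mathcal R_n(\mathcal P)=0$. Then $\Theta_I(P)$ is connected for every $P\in\mathcal P$. It is contractible whenever it has positive reach or is a manifold with corners.*

*Proof.* Assumption 3.2 and the class $\mathcal P$ are unchanged when $P_0$ is replaced by any $P\in\mathcal P$. Theorems 4.1 and 4.3 therefore give $\rho(\Theta_I(P))=0$ for all $P\in\mathcal P$. □

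### 4.3. Sharpness

More complicated shapes might be expected to force slower rates. They do not.

**Theorem 4.5** (The rate is attained for every shape)**.** *Let $\Theta$ be compact and convex, and let $A\subset\Theta$ be non-empty and compact. There is a model with one moment inequality that satisfies Assumption 3.2, has $\Theta_I(P_0)=A$, and has $\mathcal R_n(\mathcal P)=O(n^{-1/4})$. In particular, $\mathcal R_n(\mathcal P)\asymp n^{-1/4}$ if $\rho(A)>0$.*

*Proof.* See Appendix B.4. □

The estimator in the proof is the set of minimizers of the sample criterion, as in Ito (2026, Section 5.2).

**Example 4.6** (The role of each assumption)**.** In each case below, estimate the mean by the sample mean truncated to its possible range, and plug it in.

(a) *Likelihood models.* Let $X\sim N(\|\theta\|^2,1)$ on the unit ball or on $\mathbb R^d$. The risk is at most $n^{-1/4}$, so the rates in Theorems 4.1 and 4.2 are attained.

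(b) *Convexity.* The same model on $\{1\le\|\theta\|\le2\}$ has risk $O(n^{-1/2})$.

(c) *Smoothness.* The model $X\sim N(\|\theta\|,1)$ on the unit ball has risk at most $n^{-1/2}$. Thus directional differentiability, the notion used in Ito's limit experiment, cannot replace the smoothness in Assumption 3.1.

(d) *Support.* Let $\Theta=\mathcal X=[-1,1]$ and impose $\mathbb E[\theta(\theta-X)]=0$. The set $\{0,\mathbb EX\}$ has risk at most $n^{-1/2}$. Assumption 3.2(ii) fails at $\theta=0$.

(e) *Curvature alone is no obstacle.* On $[0,1]^2$, let $X\sim N\big(\theta_2+\tfrac12\theta_1^2\theta_2(1-\theta_2),1\big)$. The identified sets are graphs over $\theta_1\in[0,1]$, and all but two are non-convex. The mean has slope at least $1/2$ in $\theta_2$, so the risk is at most $2n^{-1/2}$.

## 5. Average risk

I now consider the moment equalities $\mathbb E[\Phi(\theta)-X]=0$, with $k\ge0$ more parameters than equations.

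**Assumption 5.1** (Moment equalities with additive noise)**.** The parameter space is $\mathbb R^d$, $P_\theta=N(\Phi(\theta),\mathrm{Id})$, and $\Theta_I(P_\theta)=\Phi^{-1}(\Phi(\theta))$. Moreover:

(i) $\Phi:\mathbb R^d\to\mathbb R^{d-k}$, with $d>k$, is $C^2$ and proper, that is, $\|\Phi(\theta)\|\to\infty$ as $\|\theta\|\to\infty$;

(ii) there is an identified set with more than one point on which $D\Phi$ has full row rank.

Part (ii) imposes Ito's constraint qualification at one distribution. Define

$$
\beta:=\begin{cases}2k+2,&k\in\{0,1,3,7\},\\ 2k+1,&\text{otherwise,}\end{cases}
\qquad
\psi_n(q):=\begin{cases}n^{-q/2},&q<\beta,\\ n^{-q/2}\log n,&q=\beta,\\ n^{-(q+\beta)/4},&q>\beta.\end{cases}
$$

**Theorem 5.2** (Average risk bound)**.** *Under Assumption 5.1, there is a ball $K\subset\mathbb R^d$ such that, for every $q>0$,*

$$
\liminf_{n\to\infty}\ \psi_n(q)^{-1}\inf_{T_n}\int_KR_{n,q}(T_n,P_\theta)\,d\theta>0 .
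$$

*Proof.* See Appendix B.5. □

The bound applies to the Bayes risk under any prior with a positive continuous density. For $k=0$ and $q=2$, that risk is at least of order $(\log n)/n$.

The connection with the local theory is as follows. Let $\sigma(\theta)$ be the smallest of the $d-k$ singular values of $D\Phi(\theta)$. At a regular distribution $P_\theta$, Ito's efficiency bound for the loss $z^q$ is at least a constant times $\sigma(\theta)^{-q}$. The proof shows that $\sigma^{-\beta}$ is never integrable on $K\cap\{\sigma>0\}$.

**Theorem 5.3** (Attainment)**.** *Let $k\in\{0,1,3,7\}$ and $d\ge2k+2$. There is a quadratic map $\Phi$ satisfying Assumption 5.1 for which $T_n=\Phi^{-1}(\bar X_n)$ has*

$$
\int_KR_{n,q}(T_n,P_\theta)\,d\theta=O(\psi_n(q))
$$

*for every ball $K$ and every $q>0$.*

*Proof.* See Appendix B.6. □

Consequently, some model satisfying Assumption 5.1 has integrated $(2k+1)$-th moment of parametric order on all balls if and only if $k\in\{0,1,3,7\}$.

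## 6. Discussion

Local efficiency theory treats curved boundaries, holes and separate components alike. Over a whole smooth model on a convex parameter space, they behave differently. Curvature is compatible with uniform root-$n$ estimation, while holes and separate components are not.

Several questions remain. Theorem 4.5 concerns moment inequalities, and I do not show that every shape admits a *likelihood* model with rate $n^{-1/4}$. The exponent $\beta$ is not claimed to be optimal for $k\notin\{0,1,3,7\}$. Finally, all results concern the identified set of the full parameter, and they do not cover subvectors.

# Appendices

## A. Some primers

Let $\mathbb B(z,r)$ denote an open ball, $\mathcal H^s$ Hausdorff measure, and $\Omega Y$ the space of based loops in $Y$. Write $h(P,P'):=\|\sqrt p-\sqrt{p'}\|_{L^2}$. A non-empty space is *$j$-connected* if its homotopy groups $\pi_0,\dots,\pi_j$ are trivial. Standard homotopy theory is used as in Hatcher (2002). I also use the following results.

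- **Ehresmann's theorem.** A proper surjective $C^2$ submersion onto a connected manifold is a fiber bundle.
- **Adams (1960).** The sphere $S^k$ is an $H$-space only if $k\in\{0,1,3,7\}$.
- **Milnor (1959).** An open subset of a separable Hilbert space has the homotopy type of a CW complex.
- **Frostman's lemma.** A compact set in $\mathbb R^d$ with positive $\mathcal H^s$-measure carries a probability measure $\nu$ with $\nu(\mathbb B(z,r))\le Cr^s$ for all $z$ and $r$.

**Lemma A.1** (Two-point bound)**.** *If $h(P,P')\le1/(2\sqrt n)$ and $d_H(\Theta_I(P),\Theta_I(P'))\ge\delta$, then*

$$
R_{n,q}(T_n,P)+R_{n,q}(T_n,P')\ge\tfrac12(\delta/2)^q .
$$

*Proof.* The total variation distance between the product measures is at most $\{1-(1-h^2/2)^{2n}\}^{1/2}\le\sqrt n\,h\le1/2$. No set is at distance less than $\delta/2$ from both targets. Hence the two probabilities of an error of at least $\delta/2$ sum to at least $1/2$. □

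**Lemma A.2** (Borel–Serre argument)**.** *Let $Y$ be a connected manifold or a connected open subset of a Hilbert space. Suppose that the identity of $Y$ factors, up to homotopy, through a finite-dimensional manifold $W$. If $\bigoplus_iH_i(\Omega Y;\mathbb Z)$ is finitely generated, then all homotopy groups of $Y$ vanish.*

*Proof.* Let $Y'$ be a covering space of $Y$. Lifting the homotopy shows that the identity of $Y'$ factors, up to homotopy, through the pulled-back covering of $W$. Hence $Y'$ has no homology above degree $\dim W$, for any coefficients.

Let $\tilde Y$ be the universal cover. Its loop space is weakly equivalent to a component of $\Omega Y$. Fix a field, and let $a$ and $b$ be the top degrees in which $\tilde Y$ and $\Omega\tilde Y$ have non-zero homology. In the Serre spectral sequence of the path fibration, the corner term

$$
E^2_{a,b}=H_a(\tilde Y)\otimes H_b(\Omega\tilde Y)\neq0
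$$

neither receives nor emits a non-zero differential. The path space is contractible, so $a=b=0$. This holds for every field. Thus $\tilde Y$ is acyclic over $\mathbb Z$, and by the Hurewicz theorem its homotopy groups vanish.

The group $\pi_1(Y)$ is finite, because $H_0(\Omega Y;\mathbb Z)$ is finitely generated. If it were non-trivial, it would contain a subgroup of prime order $\ell$. The corresponding cover would be a $K(\mathbb Z/\ell,1)$, which has non-zero mod-$\ell$ homology in every degree. This is a contradiction. □

**Lemma A.3** (General position)**.** *Let $0\le j\le N-1$, and let $Z\subset\mathbb R^N$ be closed with $\mathcal H^{N-j-1}(Z)=0$. Then $\mathbb R^N\setminus Z$ is $j$-connected.*

*Proof.* Let $i\le j$. A map $S^i\to\mathbb R^N\setminus Z$ is homotopic there to a piecewise linear map. Extend the latter to a piecewise linear map $f$ from the $(i+1)$-ball into $\mathbb R^N$. Its image lies in finitely many affine planes of dimension $j+1$. The projection of $Z$ along each plane is $\mathcal H^{N-j-1}$-null, so $Z-\operatorname{Im}f$ is Lebesgue null. Hence arbitrarily small translates of $f$ avoid $Z$. A small translation does not change the homotopy class of the boundary map. □

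## B. Proofs

### B.1. A single-scale obstruction

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $H$ be a separable Hilbert space. Let $\theta\mapsto E_\theta$ be a Hausdorff-continuous map into the non-empty compact convex subsets of $H$. In the applications, $E_\theta$ represents the distributions compatible with $\theta$. Put

$$
B:=\bigcup_{\theta\in\Theta}E_\theta,\qquad A_b:=\{\theta:b\in E_\theta\},\qquad e(\theta,y):=\operatorname{dist}(y,E_\theta).
$$

The set $B$ is compact. The function $e$ is continuous, and it is convex and 1-Lipschitz in $y$.

**Proposition B.1.** *Let $r,\eta>0$ satisfy the following two conditions.*

*(a) Suppose that finitely many $\theta_i\in\Theta$ lie in a closed ball of radius $r$, and that $b_i\in E_{\theta_i}$ are pairwise within $12\eta$. Then $e(\sum\lambda_i\theta_i,\sum\lambda_ib_i)\le\eta$ for all convex weights $\lambda_i$.*

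*(b) If $b,b'\in B$ and $\|b-b'\|\le12\eta$, then $d_H(A_b,A_{b'})<r$.*

*Then $\rho(A_{b_0})\le r$ for every $b_0\in B$.*

*Proof.* I first record two consequences of the conditions.

**(C1)** If the $\theta_i$ lie in a closed ball of radius $r$ and $e(\theta_i,y)\le s\le6\eta$, then $e(\sum\lambda_i\theta_i,y)\le s+\eta$. To see this, apply (a) to the points $b_i\in E_{\theta_i}$ nearest to $y$.

**(C2)** If finitely many $b_i\in B$ are pairwise within $12\eta$, then their convex hull lies in $B^\eta$. To see this, take $\theta_1\in A_{b_1}$, use (b) to choose $\theta_i\in A_{b_i}$ within $r$ of it, and apply (a).

Fix $b_0\in B$, write $A:=A_{b_0}$, and fix $\theta_0\in A$. Let $\chi(\theta)$ be the point of $E_\theta$ nearest to $b_0$. By compactness and uniqueness of nearest points, $\chi$ is continuous. It equals $b_0$ on $A$. Define

$$
Y:=\{y\in H:\operatorname{dist}(y,B)<6\eta\},\qquad \mathcal E:=\{(\theta,y)\in\Theta\times H:e(\theta,y)<6\eta\}.
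$$

Moving $y$ linearly to $\chi(\theta)$ deforms $\mathcal E$ onto the graph of $\chi$. Since $\Theta$ is convex, $\mathcal E$ is contractible. Its projection to $H$ is $Y$, which is therefore path connected.

*Step 1: deforming $Y$ into $B^\eta$.* Cover $Y$ by $\mathbb B(b_0,6\eta)$ and the sets $\mathbb B(b,6\eta)\setminus\{b_0\}$ for $b\in B\setminus\{b_0\}$. Take a subordinate locally finite partition of unity $(\lambda_b)$, and put

$$
g(y):=\sum_b\lambda_b(y)\,b .
$$

Then $g(b_0)=b_0$. By (C2), $g(Y)\subset B^\eta$, and the segment $[y,g(y)]$ lies in $B^\eta$ when $y\in B$. For any $y\in Y$ and $y'\in[y,g(y)]$,

$$
\begin{aligned}
\sum_b\lambda_b(y)\|y'-b\|^2&=\|y'-g(y)\|^2+\sum_b\lambda_b(y)\|b-g(y)\|^2\\
&\le\sum_b\lambda_b(y)\|y-b\|^2<(6\eta)^2 .
\end{aligned}
$$

Hence $y'\in Y$. So $g$ is homotopic to the identity of $Y$, with $b_0$ fixed.

Choose a finite-dimensional subspace $H_0$ within $\eta$ of every point of $B$, with orthogonal projection $\Pi$. For $y\in B^\eta$, the segment $[y,\Pi y]$ lies in $B^{3\eta}\subset Y$. Thus the identity of $Y$ is homotopic to $\Pi\circ g$, which factors through the manifold $Y\cap H_0$.

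*Step 2: approximate lifting.* Let $K$ be a compact metric space. Let $y:K\times[0,1]\to B^\eta$ and $\vartheta_0:K\to\Theta$ be continuous, with $e(\vartheta_0,y(\cdot,0))\le3\eta$. I claim that there is a continuous $\vartheta:K\times[0,1]\to\Theta$ with

$$
\vartheta(\cdot,0)=\vartheta_0,\qquad e(\vartheta,y)\le5\eta. \tag{B.1}
$$

Let $S:=\{(\theta,z)\in\Theta\times B^\eta:e(\theta,z)\le4\eta\}$. Given $(\theta,z)\in S$, choose $b\in B$ within $\eta$ of $z$ and $b'\in E_\theta$ within $4\eta$ of $z$. Since $\theta\in A_{b'}$, condition (b) gives $\theta'\in A_b$ with

$$
\|\theta'-\theta\|<r,\qquad e(\theta',z)<2\eta .
$$

With $\theta'$ fixed, both inequalities persist in a neighborhood of $(\theta,z)$. Average these local choices by a partition of unity. By (C1), this gives a continuous $J:S\to\Theta$ with

$$
\|J(\theta,z)-\theta\|<r,\qquad e(J(\theta,z),z)\le3\eta .
$$

Choose $0=t_0<\dots<t_N=1$ so that $y$ varies by at most $\eta$ on each subinterval, uniformly over $K$. Define

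$$
\vartheta_{i+1}:=J\big(\vartheta_i,y(\cdot,t_{i+1})\big).
$$

By induction this is well defined, and $e(\vartheta_i,y(\cdot,t_i))\le3\eta$. Interpolate linearly in $t$. For $t\in[t_i,t_{i+1}]$, both $e(\vartheta_i,y(\cdot,t))$ and $e(\vartheta_{i+1},y(\cdot,t))$ are at most $4\eta$. Thus (C1) gives (B.1).

*Step 3: $Y$ is contractible.* Let

$$
U:=\{\theta\in\Theta:e(\theta,b_0)\le5\eta\},\qquad U':=\{\theta\in\Theta:e(\theta,b_0)<6\eta\}.
$$

A contraction of $\mathcal E$ gives paths $\gamma_\theta$ in $\mathcal E$ from $(\theta_0,b_0)$ to $(\theta,b_0)$, depending continuously on $\theta\in U'$. Their projections to $Y$ are loops at $b_0$. This defines a map $\Lambda:U'\to\Omega Y$.

Let $K$ be a finite complex and $f:K\to\Omega Y$ a continuous map. By Step 1, after a homotopy all its loops lie in $B^\eta$. Apply Step 2 with $\vartheta_0\equiv\theta_0$. The two maps

$$
(\kappa,t)\mapsto\big(\vartheta(\kappa,t),f(\kappa)(t)\big),\qquad(\kappa,t)\mapsto\gamma_{\vartheta(\kappa,1)}(t)
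$$

take values in $\mathcal E$ and agree on $K\times\{0,1\}$. Since $\mathcal E$ is contractible, they are homotopic relative to that set. Projecting to $Y$ gives $f\simeq\Lambda\circ\vartheta(\cdot,1)$, where $\vartheta(\cdot,1)$ takes values in $U$.

Let $\pi_\Theta:\mathbb R^d\to\Theta$ be the nearest-point map. Since $U$ is compact and $\pi_\Theta^{-1}(U')$ is open, some finite union $Q$ of grid cubes satisfies $U\subset Q\subset\pi_\Theta^{-1}(U')$. Every $f$ as above therefore factors, up to homotopy, through the single map $\Lambda\circ\pi_\Theta:Q\to\Omega Y$.

Every homology class is carried by a finite complex. Hence $H_*(Q;\mathbb Z)\to H_*(\Omega Y;\mathbb Z)$ is onto, and the latter group is finitely generated. By Step 1 and Lemma A.2, all homotopy groups of $Y$ vanish. Since $Y$ has the homotopy type of a CW complex, it is contractible. The contraction can be chosen to fix $b_0$, because the inclusion of a point in an open subset of $H$ is a cofibration.

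*Step 4: contracting $A$.* There is a homotopy $G_t:B\to B^\eta$ from the inclusion to the constant $b_0$ that fixes $b_0$. Indeed, first move $b$ linearly to $g(b)$, and then follow the image under $g$ of the contraction of $Y$.

For $(\theta,u)\in A\times[0,1]$, put

$$
\vartheta_0(\theta,u):=(1-u)\theta+u\theta_0,\qquad y(\theta,u,t):=G_t\big(\chi(\vartheta_0(\theta,u))\big),
$$

and apply Step 2. On the three sides $u=0$, $t=1$ and $u=1$ of the $(u,t)$-square, $y$ equals $b_0$. So $\vartheta$ takes values in $U$ there. Traversing these sides gives a homotopy in $U$ from the inclusion of $A$ to the constant $\theta_0$.

Finally, each $\theta\in U$ belongs to some $A_b$ with $\|b-b_0\|\le5\eta$. By (b), $U\subset A^r$. □

### B.2. Proofs of Theorems 4.1 and 4.3

Let $F$ have an $L$-Lipschitz derivative on $\Theta$, and let the $\theta_i\in\Theta$ lie in a closed ball of radius $r$. Expanding around $\bar\theta:=\sum\lambda_i\theta_i$ gives

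$$
\Big\|F(\bar\theta)-\sum\lambda_iF(\theta_i)\Big\|\le\frac L2\sum\lambda_i\|\theta_i-\bar\theta\|^2\le\frac{Lr^2}2. \tag{B.2}
$$

*Proof of Theorem 4.1.* Assume $\rho(\Theta_I(P_0))>0$, since otherwise there is nothing to prove. Let

$$
0<r<\min\big\{\rho(\Theta_I(P_0)),\ (12L\sqrt n)^{-1/2}\big\}.
$$

Take $E_\theta=\{\sqrt{p_\theta}\}$ and $\eta=Lr^2/2$. By (B.2), condition (a) of Proposition B.1 holds. Its conclusion fails, so condition (b) fails. Hence there are $P,P'\in\mathcal P$ with

$$
h(P,P')\le6Lr^2\le\frac1{2\sqrt n},\qquad d_H\big(\Theta_I(P),\Theta_I(P')\big)\ge r .
$$

Lemma A.1 gives $\mathcal R_n(\mathcal P)\ge r/8$. Let $r$ increase to its upper limit, and note that $8\sqrt{12}<28$. □

*Proof of Theorem 4.3.* Let $D^\circ:=\{u:u_j\ge0\text{ for }j\in\mathcal J_2\}$ be the polar cone of $D$.

*A finite-dimensional submodel.* Fix $\theta$ and a unit vector $u\in D^\circ$. By Assumption 3.2(ii), for small $\epsilon>0$ the density $f$ proportional to $\epsilon+\mathbb 1\{u^tm(\theta,\cdot)<0\}$ satisfies $u^tP_0[fm(\theta,\cdot)]<0$. This inequality persists near $(\theta,u)$. By compactness, there are $\gamma>0$ and densities $f_0\equiv1,f_1,\dots,f_N$, bounded and bounded away from zero, such that

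$$
\min_j u^tP_0[f_jm(\theta,\cdot)]\le-\gamma\quad\text{for all }\theta\in\Theta\text{ and all unit }u\in D^\circ. \tag{B.3}
$$

Let $M(\theta)$ be the matrix with columns $P_0[f_jm(\theta,\cdot)]$. For $w$ in the unit simplex $\Delta\subset\mathbb R^{N+1}$, let $P_w$ have density $\sum w_jf_j$. Then

$$
P_wm(\theta,\cdot)=M(\theta)w,\qquad h(P_w,P_{w'})\le C\|w-w'\| .
$$

Put $E_\theta:=\{w\in\Delta:M(\theta)w\in D\}$, so that $A_w=\Theta_I(P_w)$.

*An error bound.* This step follows Robinson (1975). The set $M(\theta)\Delta-D$ is closed and convex. Its support function at a unit vector $v$ is infinite unless $-v\in D^\circ$, and is then at least $\gamma$ by (B.3). So the set contains the closed ball of radius $\gamma$ around zero. In particular, $E_\theta\ne\emptyset$.

Suppose that $M(\theta)w=z+v$, with $z\in D$ and $\|v\|=s>0$. Choose $w'\in\Delta$ with $M(\theta)w'\in D-\gamma v/s$. Then $(\gamma w+sw')/(\gamma+s)\in E_\theta$. With $\kappa:=\sqrt2/\gamma$, it follows that

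$$
e(\theta,w)\le\kappa\operatorname{dist}(M(\theta)w,D),\qquad w\in\Delta. \tag{B.4}
$$

This also shows that $\theta\mapsto E_\theta$ is Hausdorff continuous.

*Condition (a).* Let $L>0$ bound the Lipschitz constants of $M$ and of its derivative. Take $r\le1/(48\kappa L)$ and $\eta:=\kappa Lr^2$. Let $\theta_i$ and $w_i\in E_{\theta_i}$ be as in (a), with averages $\bar\theta$ and $\bar w$. Then $\sum\lambda_iM(\theta_i)w_i\in D$, and

$$
\begin{aligned}
M(\bar\theta)\bar w-\sum\lambda_iM(\theta_i)w_i
={}&\Big[M(\bar\theta)-\sum\lambda_iM(\theta_i)\Big]\bar w\\
&-\sum\lambda_i\big[M(\theta_i)-M(\bar\theta)\big](w_i-\bar w).
\end{aligned}
$$

By (B.2), the norm of the right side is at most $Lr^2/2+24Lr\eta$. Thus (B.4) gives $e(\bar\theta,\bar w)\le\eta$.

*Conclusion.* Take $r=cn^{-1/4}$. For large $n$, both $r\le1/(48\kappa L)$ and $r<\rho(\Theta_I(P_0))$ hold, so (b) fails. Two distributions in $\mathcal P$ then have Hellinger distance at most $12C\kappa Lc^2/\sqrt n$ and identified sets at least $r$ apart. For small $c$, Lemma A.1 gives $\mathcal R_n(\mathcal P)\ge r/8$. □

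### B.3. Proof of Theorem 4.2

**Lemma B.2.** *Let $G$ map an open subset of $\mathbb R^d$ into a Hilbert space. Suppose that $\Theta_I(P_\theta)=G^{-1}(G(\theta))$ and $h(P_\theta,P_{\theta'})\le\|G(\theta)-G(\theta')\|$. Let*

$$
t\ge t_n:=(3L)^{1/2}n^{-1/4}
$$

*be a singular value of $DG(z)$, and let $G$ be defined with an $L$-Lipschitz derivative on $\mathbb B(z,t/(2L))$. Put $\delta:=1/(3t\sqrt n)\le t/(8L)$. Then there is a unit vector $v$ such that, for all $\theta\in\mathbb B(z,t/(8L))$,*

$$
R_{n,q}(T_n,P_\theta)+R_{n,q}(T_n,P_{\theta+\delta v})\ge\tfrac12(\delta/6)^q .
$$

*Proof.* Choose unit vectors with $DG(z)v=tu$ and $DG(z)^*u=tv$, and let $\varphi:=\langle u,G\rangle$. On $\mathbb B(z,t/(2L))$,

$$
\|DG\,v\|\le3t/2,\qquad\|\nabla\varphi-tv\|\le t/2 .
$$

The first bound gives $h(P_\theta,P_{\theta+\delta v})\le1/(2\sqrt n)$. The second gives $\varphi(\theta+\delta v)-\varphi(\theta)\ge t\delta/2$, and shows that $\varphi$ is $(3t/2)$-Lipschitz on this ball. Hence $\varphi>\varphi(\theta)$ on $\mathbb B(\theta+\delta v,\delta/3)$, which therefore misses $\Theta_I(P_\theta)$. The two identified sets are at least $\delta/3$ apart, and Lemma A.1 applies. □

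*Proof of Theorem 4.2.* Let $G(\theta):=\sqrt{p_\theta}$ and $\pi(\theta):=\Theta_I(P_\theta)$. Let $a$ be the maximal rank of $DG$.

*Case 1: the rank is not constant.* Let $\sigma$ be the $a$-th largest singular value of $DG$. Since $\Theta$ is connected, the open set $\{\sigma>0\}$ has a boundary point $\theta^*\in\Theta$, and $\sigma(\theta^*)=0$.

Given $V$, take a closed ball in $V$ centered at $\theta^*$, and a Lipschitz constant $L>0$ for $DG$ on it. On the concentric ball of half the radius, $\sigma$ takes all sufficiently small positive values. For large $n$, apply Lemma B.2 at a point of the smaller ball where $\sigma=t_n$. Then $\delta\asymp n^{-1/4}$, which gives the result.

*Case 2: $\pi$ is not Hausdorff continuous at some $\theta^*$.* There are $\theta_l\to\theta^*$ whose identified sets stay a fixed distance from $\pi(\theta^*)$. By Lemma A.1, the minimax risk on every $V$ is bounded away from zero.

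*Case 3: the rank is constant and $\pi$ is continuous.* I show that this is impossible. Give $Y:=\pi(\Theta)$ the Hausdorff metric. The map $\pi:\Theta\to Y$ is open, because an identified set close to $\pi(\theta)$ contains a point close to $\theta$. It is proper, because the union of a compact family of compact sets is compact.

Fix $\theta$, and let $\Pi$ be the orthogonal projection onto the range of $DG(\theta)$. Near $\theta$, choose $C^2$ coordinates $(u,w)$ on a product of balls with $\Pi G=u\in\mathbb R^a$. The maps $DG$ and $D(\Pi G)$ have the same rank and hence the same kernel. Thus $G$ depends only on $u$, and does so injectively.

It follows that $u\mapsto\pi(u,0)$ is a homeomorphism onto an open subset of $Y$. The transition maps between these charts have the form $u\mapsto\Pi'G(u,0)$ and are $C^2$. So $Y$ is a connected manifold and $\pi$ is a proper submersion.

By Ehresmann's theorem, $\pi$ is a fiber bundle whose fiber $F$ is a compact manifold without boundary. Since $\Theta$ is contractible, $F$ is weakly equivalent to $\Omega Y$. Lemma A.2 now shows that $Y$, and hence $F$, is weakly contractible. A compact manifold without boundary has non-zero top homology mod 2, so $F$ is a point. This contradicts the hypothesis that some identified set is not a singleton. □

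### B.4. Proof of Theorem 4.5

For a probability measure $\nu$ on $A$, let $z(\nu)$ be its mean and $V(\nu):=\int\|a-z(\nu)\|^2\,d\nu(a)$. Define

$$
f(\theta):=\min_\nu\big\{V(\nu)+2\|\theta-z(\nu)\|^2\big\}.
$$

This is a regularized squared distance in the spirit of Lasry and Lions (1986). The minimum is attained, $f\ge0$, and $\{f=0\}=A$.

*Smoothness.* Let

$$
\omega(z):=\|z\|^2+\min\Big\{\int\|a\|^2d\nu:z(\nu)=z\Big\},
$$

with value $+\infty$ outside the convex hull of $A$. This function is lower semicontinuous and 2-strongly convex. Its convex conjugate $\omega^*$ therefore has a $\frac12$-Lipschitz gradient. Since $f(\theta)=2\|\theta\|^2-\omega^*(4\theta)$, the gradient of $f$ is Lipschitz.

*Sublevel sets.* Let $0\le b'<b$, and let $\theta\in\Theta$ satisfy $f(\theta)\le b$. Take a minimizing $\nu$, with mean $z$ and variance $V$. Choose $a\in A$ with $\|a-z\|^2\le V$. For $s\in[0,1]$, put

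$$
\nu_s:=(1-s)\nu+s\delta_a,\qquad\theta_s:=(1-s)\theta+sa\in\Theta .
$$

Then $\theta_s-z(\nu_s)=(1-s)(\theta-z)$, and

$$
V(\nu_s)=(1-s)V+s(1-s)\|a-z\|^2\le(1-s^2)V .
$$

Therefore $f(\theta_s)\le(1-s^2)b$. Also $\|\theta_s-\theta\|\le s(\|a-z\|+\|z-\theta\|)\le2s\sqrt b$. Taking $s^2=1-b'/b$ gives

$$
d_H\big(\Theta\cap\{f\le b\},\ \Theta\cap\{f\le b'\}\big)\le2\sqrt{b-b'}. \tag{B.5}
$$

*The model.* Take $M>\max_\Theta f$, let $P_0$ be uniform on $\mathcal X=[-M,M]$, and impose $\mathbb E[f(\theta)-X]\le0$. Assumption 3.2 holds and $\Theta_I(P_0)=A$. Every $P\in\mathcal P$ has a non-negative mean. By (B.5), the estimator

$$
T_n:=\{\theta\in\Theta:f(\theta)\le\max(\bar X_n,0)\}
$$

has risk at most $2\,\mathbb E|\bar X_n-\mathbb EX|^{1/2}\le2(M^2/n)^{1/4}$. Theorem 4.3 gives the matching lower bound. □

### B.5. Proof of Theorem 5.2

Let $\Sigma:=\{\sigma=0\}$ be the critical set of $\Phi$, and put $s:=\max\{d-\beta,0\}$.

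**Lemma B.3.** *Under Assumption 5.1, $\mathcal H^s(\Sigma)>0$.*

*Proof.* Suppose that $\mathcal H^s(\Sigma)=0$. The set $Z:=\Phi(\Sigma)$ is closed by properness, and $\mathcal H^s(Z)=0$ because $\Phi$ is locally Lipschitz. Put

$$
j:=\beta-k-1\ge1,\qquad Y:=\mathbb R^{d-k}\setminus Z,\qquad E:=\mathbb R^d\setminus\Phi^{-1}(Z).
$$

I claim that $Y$ and $E$ are $j$-connected. If $s=0$, then $\Sigma$ is empty and this is clear. Otherwise $s=(d-k)-j-1$, so Lemma A.3 applies to $Y$. Away from $\Sigma$, the set $\Phi^{-1}(Z)$ is locally diffeomorphic to a subset of $Z\times\mathbb R^k$. It is therefore $\mathcal H^{s+k}$-null, as is $\Sigma$. Since $s+k=d-j-1$, Lemma A.3 also applies to $E$.

The map $\Phi:E\to Y$ is a proper submersion. Its image is open, closed and non-empty, so it is onto, and it is a fiber bundle. Its fiber $F$ is a compact $k$-manifold without boundary. By Assumption 5.1(ii), $F$ has more than one point. The exact sequence $\pi_{i+1}(Y)\to\pi_i(F)\to\pi_i(E)$ shows that $F$ is $(j-1)$-connected.

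If $k\in\{0,1,3,7\}$, then $F$ is $k$-connected. For $k=0$ this makes it a point. For $k\ge1$ it contradicts $H_k(F;\mathbb Z/2)\ne0$.

For any other $k$, we have $j=k\ge2$. The manifold $F$ is $(k-1)$-connected and hence homotopy equivalent to $S^k$. Since $\pi_k(E)=0$, the inclusion $F\to E$ is null-homotopic. The fiber sequence $\Omega Y\to F\to E$ then makes $F$ a homotopy retract of $\Omega Y$, and so an $H$-space (Spanier and Whitehead, 1955). This contradicts Adams's theorem. □

*Proof of Theorem 5.2.* Choose a compact set $\Sigma_0\subset\Sigma$ with $\mathcal H^s(\Sigma_0)>0$, and a closed ball $B_0$ on which $\sigma>0$. Let $K_0$ be a closed ball containing both, and let $K$ be the concentric ball whose radius is larger by one. Let $L\ge1$ be a Lipschitz constant for $D\Phi$ on $K$. It is also one for $\sigma$. Below, $c$ and $C$ are positive constants independent of $t$, $n$ and $T_n$.

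*Packing a level set.* Let $0<t\le t_*:=\min\{1,\min_{B_0}\sigma\}$. Take a maximal $t/(2L)$-separated subset $z_1,\dots,z_N$ of $K_0\cap\{\sigma=t\}$. I claim that

$$
N\ge ct^{-s}. \tag{B.6}
$$

Every segment $[x,y]$ with $x\in\Sigma_0$ and $y\in B_0$ meets $\{\sigma=t\}$. It therefore meets some ball $\mathbb B(z_i,t/(2L))$. This proves (B.6) when $s=0$.

Otherwise $1\le s\le d-2$. Let $\nu$ be a Frostman measure on $\Sigma_0$. For $x\in\Sigma_0$, the Lipschitz bound on $\sigma$ gives $\|x-z_i\|\ge t/L$. The points $y\in B_0$ for which $[x,y]$ meets $\mathbb B(z_i,t/(2L))$ lie in a cone with apex $x$, and have volume at most $C(t/\|x-z_i\|)^{d-1}$. Integrating in $x$ over dyadic shells around $z_i$ gives

$$
\operatorname{vol}(B_0)\le C\sum_{i=1}^N\int\Big(\frac t{\|x-z_i\|}\Big)^{d-1}d\nu(x)
\le CN\sum_{l\ge0}2^{-l(d-1)}(2^lt)^s\le CNt^s .
$$

This proves (B.6).

*Summing the risks.* Lemma B.2 applies with $G=\Phi$. For $t\in[t_n,t_*]$, integrate its conclusion over $\theta\in\mathbb B(z_i,t/(8L))$. Both $\theta$ and $\theta+\delta v$ lie in $\mathbb B(z_i,t/(4L))$, so

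$$
\int_{\mathbb B(z_i,t/(4L))}R_{n,q}(T_n,P_\theta)\,d\theta\ge c\,t^d(t\sqrt n)^{-q}.
$$

For fixed $t$, these balls are disjoint and contained in $K$. On them $\sigma\in[3t/4,5t/4]$, so balls belonging to different dyadic values of $t$ are also disjoint. Since $d-s\le\beta$ and $t\le1$, (B.6) gives

$$
\int_KR_{n,q}(T_n,P_\theta)\,d\theta\ \ge\ c\,n^{-q/2}\sum_{t=2^{-l}\in[t_n,t_*]}t^{\beta-q}.
$$

Because $t_n\asymp n^{-1/4}$, the right side is of order $\psi_n(q)$. □

### B.6. Proof of Theorem 5.3

Identify $\mathbb R^{k+1}$ with the real numbers, complex numbers, quaternions or octonions, so that $\|xy\|=\|x\|\|y\|$. For $\zeta=(x,y)\in\mathbb R^{2k+2}$, define the Hopf map

$$
\Psi(\zeta):=\big(\|x\|^2-\|y\|^2,\ 2xy\big)\in\mathbb R^{k+2}.
$$

Put $\Phi(\zeta,w):=(\Psi(\zeta),w)$ for $w\in\mathbb R^{d-2k-2}$. Since $\|\Psi(\zeta)\|=\|\zeta\|^2$, the map $\Phi$ is proper.

For $u=(u_0,u_1)\in\mathbb R\times\mathbb R^{k+1}$, write $u^t\Psi(\zeta)=\zeta^tS\zeta$, where

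$$
S=\begin{pmatrix}u_0\,\mathrm{Id}&W\\W^t&-u_0\,\mathrm{Id}\end{pmatrix},\qquad x^tWy=\langle u_1,xy\rangle .
$$

Multiplication by a unit vector $y$ is orthogonal, so $\|Wy\|=\|u_1\|\|y\|$. Hence $S^2=\|u\|^2\mathrm{Id}$. As $D\Psi(\zeta)^tu=2S\zeta$, it follows that

$$
D\Psi(\zeta)D\Psi(\zeta)^t=4\|\zeta\|^2\,\mathrm{Id}.
$$

Together with $\Psi(-\zeta)=\Psi(\zeta)$, this verifies Assumption 5.1(ii).

Let $b_\tau=b+\tau(b'-b)$, $\tau\in[0,1]$, be a segment that avoids zero, with $b=\Psi(\zeta)$. Write $\Delta:=\|b'-b\|$. The differential equation

$$
\dot\xi=\frac{D\Psi(\xi)^t(b'-b)}{4\|\xi\|^2}
$$

lifts the segment from any point of $\Psi^{-1}(b)$, at speed $\Delta/(2\|b_\tau\|^{1/2})$. The solution exists on $[0,1]$ because $\|\xi\|^2=\|b_\tau\|$ along it. In particular, the image of $\Psi$ is dense, and being closed it is all of $\mathbb R^{k+2}$. Lifting in both directions gives

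$$
d_H\big(\Psi^{-1}(b),\Psi^{-1}(b')\big)\le\int_0^1\frac{\Delta\,d\tau}{2\|b_\tau\|^{1/2}}\le2\min\Big\{\sqrt\Delta,\ \frac\Delta{\|\zeta\|}\Big\}.
$$

To check the last inequality, let $\tau_*$ minimize $\|b_\tau\|$. Then $\|b_\tau\|\ge\Delta|\tau-\tau_*|$, so the integral is at most $\sqrt{2\Delta}$. This is at most $2\Delta/\|\zeta\|$ when $\Delta\ge\|b\|/2$. When $\Delta<\|b\|/2$, use $\|b_\tau\|\ge\|b\|/2$ instead.

For $\zeta\ne0$, the segment from $\Psi(\zeta)$ to the corresponding block of $\bar X_n$ avoids zero almost surely, since $k+2\ge2$. The coordinate $w$ contributes an error of order $n^{-1/2}$. Therefore

$$
R_{n,q}(T_n,P_\theta)\le C\Big[n^{-q/2}+\min\big\{n^{-q/4},\ n^{-q/2}\|\zeta\|^{-q}\big\}\Big].
$$

Integrate over $K$, using polar coordinates for $\zeta\in\mathbb R^\beta$. For some $R>1$ depending on $K$, the result is at most

$$
C\Big[n^{-q/2}+n^{-(q+\beta)/4}+n^{-q/2}\int_{n^{-1/4}}^{R}v^{\beta-1-q}\,dv\Big]=O(\psi_n(q)).\qquad\square
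$$
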